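# V-MAX Does Not Dominate R-MAX: Tight Bounds on the Cost and Benefit of Tempered Optimism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

V-MAX lowers its optimism about a state-action pair with every sample, whereas R-MAX waits until it has $m$ samples. Rao and Whiteson conjectured that, given the same $m$ and the same samples, V-MAX never makes an exploratory mistake that R-MAX avoids. This paper refutes the conjecture and measures how badly it fails, assuming exact planning and large $m$. With $N$ state-action pairs and an exact reward bound $R_{\max}$, V-MAX can take $\Omega(mN)$ exploratory steps where R-MAX takes at most $7m$.

We then fix the discount factor and consider MDPs of bounded horizon, with rewards in $[0,1]$ and a conservative $R_{\max}\in[2,3]$. In the worst case, V-MAX explores $\Theta(\sqrt N)$ times as much as R-MAX, and R-MAX explores $\Theta(N)$ times as much as V-MAX. For most values of $R_{\max}$ in that interval, both factors are $O(\log N)$, and no other tempering rule saves more. This is tight: each factor can be $\Omega(\log N)$ on the whole interval.

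**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Reinforcement learning, Sample complexity, Lower bounds

## 1. INTRODUCTION

A reinforcement-learning agent in an unknown *Markov decision process* (MDP) must decide which uncertain actions are worth trying. *R-MAX* [1] treats every state-action pair as maximally valuable until it has been tried $m$ times. *V-MAX* [7] is optimistic only about those of the $m$ samples that are still to come, and so it can abandon a bad action early.

Rao and Whiteson [7] proved the same sample complexity bound for V-MAX as is known for R-MAX, and found it much better in two experiments. They proposed strengthening this to a statement about every MDP: with the same $m$ and the same learned model, V-MAX should make no exploratory mistake that R-MAX does not make. The proposal is plausible because, on the same samples, V-MAX's values are tighter upper bounds than R-MAX's.

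This paper shows that the conjecture is false and determines what can replace it. Throughout, planning is exact, $m$ is large, rewards lie in $[0,1]$, and $N=|S||A|$.

First, when $R_{\max}=1$, V-MAX can explore $\Omega(N)$ times as much as R-MAX, which is the largest order possible. In MDPs with irreversible transitions, R-MAX can have sample complexity zero while V-MAX incurs its sample complexity on any three-action MDP we choose.

Second, a weaker relationship survives if the MDP returns to its start state within $H$ steps and $R_{\max}\in[2,3]$. For fixed $H$ and discount factor, the worst-case ratios of exploratory steps are as follows.

| | V-MAX over R-MAX | R-MAX over V-MAX |
|---|---|---|
| Worst $R_{\max}\in[2,3]$ | $\Theta(\sqrt N)$ | $\Theta(N)$ |
| Most $R_{\max}\in[2,3]$ | $\Theta(\log N)$ | $\Theta(\log N)$ |

Corollary 2 interpolates between the rows by giving, up to constants, the worst-case probability that the ratio exceeds $\lambda$ for a uniformly random $R_{\max}$. The lower bounds in the table also hold for lost cumulative reward. The upper bounds concern exploratory steps only.

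Section 2 gives definitions and discusses earlier work. Section 3 proves the upper bounds, Section 4 constructs the MDPs that give the lower bounds, and Section 5 concludes.

## 2. BACKGROUND

We consider a finite MDP $M=(S,A,R,T,\gamma)$ with $0<\gamma<1$, rewards in $[0,1]$ and start state $s_0$. The agent is given a reward bound $R_{\max}=\rho\ge1$, which we call its *level*, and $V_{\max}=\rho/(1-\gamma)$.

To give different algorithms the same samples, we draw the first $m$ outcomes $(r_j(e),s_j(e))$, $j=1,\dots,m$, of each pair $e=(s,a)$ in advance. These *lists* define an empirical MDP $\hat M$ with transitions $\hat T$ and optimal values $\hat Q^*,\hat V^*$. Later outcomes are drawn afresh.

For counts $c:S\times A\to\{0,\dots,m\}$, let $Q^{c,\rho}$ solve

$$Q^{c,\rho}(e)=\frac1m\sum_{j=1}^m\begin{cases}r_j(e)+\gamma V^{c,\rho}(s_j(e))& j\le c(e),\\ \rho/(1-\gamma)& j>c(e),\end{cases}\tag{1}$$

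where $V^{c,\rho}(s)=\max_aQ^{c,\rho}(s,a)$. Let $n(e)$ be the number of times $e$ has been tried, capped at $m$. The pair is *known* if $n(e)=m$.

**Definition 1.** A *tempering rule* is a nondecreasing $f:\{0,\dots,m\}\to\{0,\dots,m\}$ with $f(n)\le n$ and $f(m)=m$. The corresponding agent acts greedily on $\tilde Q=Q^{f\circ n,\rho}$, whose state values we write as $\tilde V$. V-MAX has $f(n)=n$. R-MAX has $f(n)=0$ for $n<m$.

For V-MAX, Equation 1 is Equation 4 of [7]. We assume that it is solved exactly. Ties may be broken by any rule, possibly random, that depends on past states and actions. This includes the rule used in [7].

The conjecture does not define an exploratory mistake, so we consider three readings.

**Definition 2.** A step is *exploratory* if it takes a pair that is not known. We write $X$ for the total number of exploratory steps and $Y$ for the total number of suboptimal actions, with subscript $V$ for V-MAX and $R$ for R-MAX. The *sample complexity* [5] is the number of timesteps at which the agent's policy is more than $\epsilon$ worse than optimal from the current state.

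The analyses of both algorithms [7, 10] pass through the bound $X\le mN$ and yield sample complexity $\tilde O(|S|^2|A|R_{\max}^3/(\epsilon^3(1-\gamma)^6))$. Worst-case bounds such as these, and later ones such as [6], do not compare two algorithms on the same MDP.

**Definition 3.** $M$ has *horizon* $H$ if every trajectory from $s_0$ returns to $s_0$ within $H$ steps, whatever actions are taken. An *episode* runs from one visit to $s_0$ to the next.

The closest earlier work shows that optimism can over-explore. Simchowitz and Jamieson [8] and Dann et al. [2] prove regret lower bounds for classes of optimistic algorithms. Wagenmaker et al. [12] and Tirinzoni et al. [11] point out that such algorithms may sample a state by an attractive route that rarely reaches it. Our examples use that mechanism. Those works compare optimism with other kinds of exploration, whereas here both algorithms are optimistic and the one with the tighter bounds falls into the inefficient route.

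The conjecture also resembles the classical principle that a better-informed heuristic makes A\* more efficient; see Dechter and Pearl [3] and the caveats of Holte [4]. Finally, our logarithmic upper bound borrows two ideas from online paging. Comparing with a handicapped benchmark is due to Sleator and Tarjan [9]. Converting that comparison into a guarantee for most parameter values is due to Young [13].

## 3. METHOD

We compare each algorithm with the least exploration that would justify stopping. The key observation is that a greedy agent chooses a route only if it still looks at least as good as the optimal policy. Samples already spent on the route make it look worse, so the route must also have some chance of yielding a sample that is really needed. The supply of such samples is limited, and this limits the waste.

### 3.1 Certificates

**Definition 4.** Counts $c$ are a *certificate at level* $\rho$ if $V^{c,\rho}(s_0)=\hat V^*(s_0)$. Let $X^*(\rho)$ be the least value of $|c|=\sum_ec(e)$ over such certificates.

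The first lemma is essentially the monotonicity argument of [7].

**LEMMA 1.** *For $1\le\rho\le\rho'$ and all $c$, we have $\hat Q^*\le Q^{c,\rho}\le Q^{c,\rho'}$ and $0\le Q^{c,\rho}\le V_{\max}$. Moreover,*

$$Q^{c,\rho}(e)\ge\frac1m\sum_{j=1}^m\big(r_j(e)+\gamma V^{c,\rho}(s_j(e))\big)$$

*and $Q^{c,\rho}(e)-\hat Q^*(e)\ge(1-c(e)/m)(\rho-1)/(1-\gamma)$.*

PROOF. The right side of Equation 1 is a monotone contraction that increases with $\rho$ and preserves the range $[0,V_{\max}]$. On that range $r_j+\gamma V\le V_{\max}$, so it dominates the Bellman operator of $\hat M$. This proves all but the last claim, which follows termwise from $r_j+\gamma\hat V^*\le1/(1-\gamma)$. □

Hence $X^*(\rho)$ is nondecreasing in $\rho$ and at most $mN$. If $\rho>1$, a certificate must have $c(s_0,a)=m$ for an action $a$ that is optimal in $\hat M$, and so $X^*(\rho)\ge m$.

**LEMMA 2.** *Suppose $M$ has horizon $H$. For every tempering rule, the final counts $f\circ n$ are almost surely a certificate. In particular, $X\ge X^*(\rho)$.*

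PROOF. The counts eventually stop changing. Let $S'$ be the set of states visited infinitely often, which contains $s_0$. For $s\in S'$, pick an action $\pi(s)$ taken there infinitely often. This pair is known and is greedy for the final $\tilde Q$. Almost surely all its possible successors, including those in its list, lie in $S'$. Thus, on $S'$, the final $\tilde V$ is the value of $\pi$ in $\hat M$, and so is at most $\hat V^*$. Lemma 1 gives equality. □

### 3.2 Exploration of V-MAX and R-MAX

Let $\Gamma=20\gamma^{-H}/(1-\gamma)$ and $C=8H\Gamma$. Call the lists *accurate* if $2^{-1/H}T\le\hat T\le2^{1/H}T$ entrywise. For fixed $M$, this has probability tending to one as $m\to\infty$.

**LEMMA 3.** *Suppose $M$ has horizon $H$, $\rho\in[2,3]$ and $\eta\in[0,1]$. Condition on accurate lists, and fix a certificate $c$ at level $\rho+\eta$. Run any tempering rule $f$ at level $\rho$. If episode $i$ contains an exploratory step, let $e_i$ be the first such pair and put*

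$$W_i=\eta+f(n(e_i))/m,\qquad G_i=c(e_i)/m,$$

*where $n(e_i)$ is the count just before that step. Otherwise put $W_i=G_i=0$. Then $\sum_iW_i\le8\Gamma|c|$ with probability at least $1-e^{-m/2}$.*

PROOF. Fix the history at the start of an episode and drop the index $i$. The agent's $\tilde Q$ does not change before its first exploratory step.

Let $\Delta=\tilde V-V^{c,\rho+\eta}$. Since $c$ is a certificate, Lemma 1 gives $\Delta(s_0)\ge0$. For a greedy pair $e=(s,a)$,

$$\Delta(s)\le\tilde Q(e)-Q^{c,\rho+\eta}(e)=\frac1m\sum_{j=1}^mt_j,$$

where $t_j$ is the difference between the $j$th terms of Equation 1. Write $\tilde c=f(n(e))$. There are two cases.

- If $j\le c(e)$, then $t_j\le V_{\max}$. If also $j\le\tilde c$, then $t_j=\gamma\Delta(s_j(e))$.
- If $j>c(e)$, then $t_j\le-\eta-\mathbf 1[j\le\tilde c]$. This uses $r_j+\gamma\tilde V\le1+\gamma V_{\max}\le V_{\max}-1$.

In both cases $t_j\le(V_{\max}+2)\mathbf 1[j\le c(e)]-\eta-\mathbf 1[j\le\tilde c]$. Averaging over $j$ shows that $\Delta(s)\le(V_{\max}+2)G-W$ at the first exploratory pair.

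Now simulate the episode, letting each known pair $e$ move to $s_j(e)$ for a uniformly random $j$. The simulation ends when it selects an unknown pair or returns to $s_0$. Write $\hat{\mathbb E}$ for its expectation. Unroll the inequality for $\Delta$ along the simulation, stopping early if some drawn index has $j>c(e)$. This gives $\Delta(s_0)\le\hat{\mathbb E}[\gamma^\sigma P]$, where $\sigma\le H$ is the number of transitions before stopping and

- $P=-(1+\eta)$ if we stop early;
- $P=(V_{\max}+2)G-W$ if we stop at an unknown pair;
- $P=\Delta(s_0)$ if we return to $s_0$.

Evaluate $G$ and $W$ on the whole simulated episode. Since $W\le1+\eta$, in all three cases

$$\gamma^\sigma P\le\Delta(s_0)+(V_{\max}+2)G-\gamma^HW.$$

Therefore $\gamma^H\hat{\mathbb E}W\le(V_{\max}+2)\hat{\mathbb E}G$.

In the real episode, known pairs have fresh outcomes drawn from $T$. By accuracy, the real and simulated probabilities of each path up to the first unknown pair differ by a factor of at most 2. As $V_{\max}+2\le5/(1-\gamma)$, we obtain $\mathbb EW\le\Gamma\,\mathbb EG$.

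Put $\alpha=1/(8\Gamma)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$e^{\alpha W-G/2}\le1+2\alpha W-G/4,$$

and the right side has expectation at most one. So the partial products of $e^{\alpha W_i-G_i/2}$ form a supermartingale.

Each pair equals $e_i$ at most $m$ times, so $\sum_iG_i\le|c|$. Hence $\mathbb E\exp(\alpha\sum_iW_i)\le e^{|c|/2}$. Markov's inequality and $|c|\ge m$ finish the proof. □

**THEOREM 1.** *Fix an MDP of horizon $H$, and let $m\to\infty$.*

*(a) For each $\rho\in[2,3]$, with probability tending to one,*

$$X_V\le C\sqrt{mN\,X^*(\rho)}\le C\sqrt N\,X_R.$$

*(b) If $\rho$ is drawn uniformly from $[2,3]$ and $\lambda\ge1$, then*

$$\limsup_{m\to\infty}\Pr\big(X>\lambda X^*(\rho)\big)\le\frac{2C}{\lambda}\max\{0,\lceil\log_2F\rceil\}.$$

*Here $F=N/\lambda$ for any tempering rule, and we may take $F=C^2N/\lambda^2$ for V-MAX.*

PROOF. Let $E$ be the number of episodes that contain an exploratory step, so that $X\le HE$. We apply Lemma 3 with a smallest certificate. Its failure probability, and that of accuracy, tend to zero uniformly in $\rho$.

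For (a), take $\eta=0$ and let $E_e$ be the number of episodes with $e_i=e$. These episodes have distinct values of $n(e)$. By the Cauchy–Schwarz inequality,

$$8\Gamma X^*(\rho)\ge\sum_iW_i\ge\sum_e\frac{E_e(E_e-1)}{2m}\ge\frac{E^2/N-E}{2m}.$$

Thus $E\le N+4\sqrt{\Gamma mNX^*(\rho)}$, which is at most $5\sqrt{\Gamma mNX^*(\rho)}$ once $m^2\ge N$. This proves the first inequality. The second follows from $m\le X^*(\rho)\le X_R$.

For (b), suppose $X>\lambda X^*(\rho)$. Then $X^*(\rho)<mF$, by $X\le mN$ in general and by (a) for V-MAX. This is impossible if $F\le1$. If $F>1$ and $\lambda<2C$, the claimed bound exceeds one.

Otherwise take $\eta=2C/\lambda\le1$. Since $\eta E\le\sum_iW_i$, Lemma 3 gives $X\le CX^*(\rho+\eta)/\eta$. Hence $X^*(\rho+\eta)>2X^*(\rho)$. So, for some integer $i\ge0$ with $2^i<F$,

$$2^im\le X^*(\rho)<2^{i+1}m\le X^*(\rho+\eta).$$

For fixed lists and fixed $i$, monotonicity of $X^*$ confines such $\rho$ to an interval of length $\eta$. There are $\lceil\log_2F\rceil$ choices of $i$. □

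Part (b) limits what any refinement of the tempering rule can achieve. Every rule takes at least $X^*(\rho)$ exploratory steps, and R-MAX is already within $O(\log N)$ of that number for most $\rho$.

## 4. EXAMPLES

Both of our MDPs offer two ways to learn about a disappointing state. A *probe* goes to it efficiently, while a *survey* reaches it only occasionally. R-MAX sees no disappointment until it has finished probing, and then it rejects both routes. V-MAX sees the disappointment early and drops the probe. The survey is barely affected and still looks attractive, so V-MAX must finish the job by the slow route.

### 4.1 Pit

Let $\rho=1$, $B\ge4$, $p=1/B$ and $d^*=0.8\gamma p$. The *cost* of a step is one minus its reward. Pit has three actions, a hub $s_0$, and $B$ leaves, one of which is the pit. Every action in a leaf returns to the hub, at cost 1 in the pit and cost 0 elsewhere. The hub's actions are as follows.

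| Action | Cost | Next state |
|---|---|---|
| stay | $(1-\gamma)d^*$ | hub |
| probe | $0$ | pit |
| survey | $0.1\gamma p$ | uniformly random leaf |

**THEOREM 2.** *There is an absolute constant $C_0$ such that, if $0<\delta<1$ and $m\ge C_0B\ln(2/\delta)$, the following holds on Pit with probability at least $1-\delta$. R-MAX surveys at most $m$ times, $X_R\le7m$ and $Y_R\le4m$. V-MAX surveys at least $mB/5$ times, and $X_V,Y_V\ge mN/40$.*

PROOF. By the Chernoff bound, two events hold with the stated probability:

- The fraction of the survey's list that leads to the pit lies in $[0.9p,1.1p]$.
- The first $\lfloor mB/5\rfloor$ surveys reach each leaf between $0.1m$ and $0.3m$ times.

Call $V_{\max}$ minus a value its *deficit*. In both $M$ and $\hat M$, staying forever has deficit $d^*$, while probing or surveying has deficit at least $\gamma p>d^*$. So these two actions are exactly the suboptimal ones. Let $d=V_{\max}-\tilde V(s_0)$. By Lemmas 1 and 2, $d\le d^*$ at all times and $d=d^*$ in the end.

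Consider R-MAX. In the pit it takes unknown actions first. Until the pit has been visited $3m$ times, the probe has deficit zero, while the survey, once known, has positive deficit. Afterwards either action, once known, has deficit above $d^*$. So R-MAX surveys at most $m$ times and probes at most $3m$ times. It takes at most $3m$ exploratory steps in the hub and $4m$ in the leaves.

Now consider V-MAX. Let $w(s)=\min_an(s,a)/m$. The pit has deficit $w(\text{pit})(1+\gamma d)$, and any other leaf $s$ has deficit $w(s)\gamma d$. In the pit, V-MAX takes a least-tried action. After $m$ probes we thus have $w(\text{pit})\ge\lfloor m/3\rfloor/m\ge p$, so the probe has deficit above $d^*$ and is never taken again.

Suppose that V-MAX surveys at most $\lfloor mB/5\rfloor$ times in all. Then in the end $w(\text{pit})\le1.3/3$, and $w(s)\le0.1$ in the other leaves. Using Lemma 1 and $d^*\le0.2$, the survey's final deficit is at most

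$$0.1\gamma p+\gamma(1.1p)\frac{1.3}{3}(1.2)+0.1d^*<0.76\gamma p<d^*.$$

This contradicts $d=d^*$. So V-MAX surveys at least $mB/5$ times and visits each leaf at least $0.1m$ times. The first $m$ visits to any state are exploratory, and $mB/10\ge mN/40$. □

For fixed $\delta$ and small enough constant $\epsilon$, the threshold $m$ prescribed in [7] meets the condition of Theorem 2. The next result refutes the conjecture for sample complexity too.

**COROLLARY 1.** *Let $\epsilon>0$, $0<\delta<1$, $\rho=1$, and let $m$ be large enough in terms of $\epsilon,\delta,\gamma$. Any three-action MDP $M'$ can be extended by $O(\delta^{-1}\ln(2/\delta))$ states, including a new start state, so that each of the following has probability at least $1-\delta$:*

- *R-MAX has sample complexity zero.*
- *V-MAX enters $M'$ at its start state, and from then on performs a fresh run on $M'$.*

PROOF. Take Pit with $B=\lceil10\delta^{-1}\ln(2/\delta)\rceil$ and failure probability $\delta/2$. Multiply all its costs by $\min\{1,\epsilon(1-\gamma)/2\}$. This scales all deficits equally and changes no greedy choice. Redirect each survey to the start of $M'$ with independent probability $\delta/(2m)$, with no way back.

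Until this happens, both agents behave as in Theorem 2. So R-MAX enters $M'$ with probability at most $\delta/2+\delta/2$. V-MAX avoids it with probability at most $\delta/2+e^{-\delta B/10}\le\delta$.

From a state outside $M'$, every policy has value at least

$$V_{\max}-\frac\epsilon2-\frac{\delta}{2m(1-\gamma)^2}\ge V_{\max}-\epsilon,$$

so no timestep spent there counts towards the sample complexity. □

### 4.2 Toll

Pit relies on an exact $R_{\max}$ and on small costs. Toll has a conservative $R_{\max}$, and each of its suboptimal actions loses a constant amount of reward.

Its parameters are $0<p\le1/72$ and integers $k\ge1$ and $2\le L\le2/(3p)$. Put $q=(1-\gamma)/3$. Besides the hub $s_0$, there are regions $S_1,\dots,S_{L+1}$, with

$$|S_j|=k2^j\quad(j\le L),\qquad|S_{L+1}|=\lceil k2^L/p^2\rceil.$$

There are $|A|=L+2$ actions. Outside the hub, every action earns reward 1 and returns to the hub. In the hub, *stay* earns reward 1 and remains there. The other hub actions $a=0,\dots,L$ are *paid*. They earn $1-\ell_a$, remain in the hub with probability $1-q$, and otherwise move to a state drawn from a distribution $\mu_a$.

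- The survey, $a=0$, has toll $\ell_0=\gamma(1-p)/3$. Its distribution picks each of $S_1,\dots,S_L$ with probability $p$ and $S_{L+1}$ with probability $1-Lp\ge1/3$, and is uniform within each region.
- Probe $j$, for $1\le j\le L$, has toll $\ell_j=\ell_0/(1-(j-2)p)$. Its distribution is uniform on $S_j$.

*Toll$^-$* is the same MDP without the survey and $S_{L+1}$, so it has $|A|=L+1$. Both MDPs have horizon 2.

Every state has optimal value $v^*=1/(1-\gamma)$, in $M$ and in $\hat M$. The suboptimal actions are the paid ones, and all tolls lie in $[\gamma/4,\gamma]$. The *lost reward* $\sum_t(1-r_t)$ therefore lies between $\gamma Y/4$ and $\gamma Y$.

Fix a level

$$\rho\in I=\Big[2,\ 2+\frac{(L-1)p}{1-Lp}\Big),$$

and put $\theta=\gamma q(V_{\max}-v^*)=\gamma(\rho-1)/3$. Then $\theta=\ell_0/(1-xp)$ for some $x\in[1,L)$. Let $J=\lfloor x\rfloor$ and $\Lambda=m|A|k2^J$.

We let $m\to\infty$ with everything else fixed. Let $T_{\min}$ be the least positive transition probability. By Hoeffding's inequality and a union bound, the following event has probability tending to one. For every paid $a$, every state $s$ and every $t\le2m|A|/T_{\min}$, the first $t$ uses of $a$ lead to $s$ a total of $tT(s_0,a,s)\pm m^{2/3}$ times. We work on this event. All $o(\cdot)$ terms are then uniform over time.

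For a state $s\ne s_0$, put $w(s)=\min_af(n(s,a))/m$. Since $1+\gamma\tilde V(s_0)<V_{\max}$, the greedy actions in $s$ are those that attain this minimum. So, under either algorithm, the first $m|A|$ visits to $s$ are exploratory. After $\nu$ visits,

$$w(s)=\min\{1,\lfloor\nu/|A|\rfloor/m\}\ \text{ for V-MAX},\qquad w(s)=\mathbf 1[\nu\ge m|A|]\ \text{ for R-MAX}.$$

Let $\phi_a=\sum_s\mu_a(s)w(s)$.

**LEMMA 4.** *The following hold for both algorithms.*

*(i) Whenever a known paid action $a$ is chosen, $\ell_a\le(1-\phi_a)\theta+o(1)$. Also, $\ell_a\le(1-\phi_a)\ell_b+o(1)$ for each paid $b$ with $\phi_b=0$.*

*(ii) In the end, every paid action $a$ has $\ell_a\ge(1-\phi_a)\theta-o(1)$.*

PROOF. Let $u=\tilde V(s_0)-v^*\ge0$. For $s\ne s_0$,

$$\tilde V(s)-v^*=w(s)\gamma u+(1-w(s))(V_{\max}-v^*).$$

Put $Z=\theta-\gamma^2qu$ and $y_a=\ell_a+\phi_aZ$. By Lemma 1, every paid action satisfies

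$$\tilde Q(s_0,a)-v^*\ge\theta+\gamma(1-q)u-y_a-o(1),\tag{2}$$

with equality up to $o(1)$ if $a$ is known.

If a known $a$ is chosen, the left side equals $u$. Hence

$$y_a=\theta-(1-\gamma+\gamma q)u+o(1)\le Z+o(1)\le\theta+o(1).$$

It follows that $\ell_a=y_a-\phi_aZ\le(1-\phi_a)y_a+o(1)$. Since $a$ is greedy, Equation 2 also gives $y_a\le y_b+o(1)$ for every paid $b$. This proves (i).

In the end $u=0$ by Lemma 2, so the left side of Equation 2 is at most zero. This proves (ii). □

By (i), a known action with $\phi_a=1$ is never chosen. No paid action is therefore used more than $2m|A|/T_{\min}$ times, and our concentration event covers the whole run.

Let $n_a$ be the number of uses of paid action $a$ so far, without capping, with $n_0=0$ in Toll$^-$. Each state of $S_j$ has then been visited $(g_j+o(1))m|A|$ times, where the *loads* are

$$g_j=\frac{q(n_j+pn_0)}{m|A||S_j|}\quad(j\le L),\qquad g_{L+1}=\frac{q(1-Lp)n_0}{m|A||S_{L+1}|}.$$

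Counting exploratory steps inside and outside the hub also gives

$$X\le m|A|+qY+o(m).\tag{3}$$

**LEMMA 5.** *In Toll and Toll$^-$, V-MAX has, for $1\le j\le L$,*

$$qn_j\le qm+3p\max\{0,J+3-j\}\,m|A|k2^j+o(m).$$

PROOF. Suppose $n_j>m$. At its last use, probe $j$ was known and $\phi_j=\min\{1,g_j\}+o(1)$. Lemma 4(i) gives $g_j\le1-\ell_j/\theta+o(1)$ at that time. Finally,

$$1-\frac{\ell_j}{\theta}=\frac{(x-j+2)p}{1-(j-2)p}\le3p\max\{0,J+3-j\}.\qquad\square$$

**THEOREM 3.** *For each $\rho\in I$, the following hold with probability tending to one as $m\to\infty$.*

*(a) On Toll, V-MAX's exploratory steps, suboptimal actions and lost reward are each at least $1/(160p)$ times those of R-MAX.*

*(b) On Toll$^-$ with $k\ge1/p$, the same holds with the two algorithms exchanged.*

PROOF. For (a), we first bound R-MAX from above. There is $\xi=o(1)$ such that $w=0$ throughout $S_j$ if $g_j<1-\xi$, and $w=1$ throughout $S_j$ if $g_j>1+\xi$. Each survey raises every load by $\Theta(1/m)$. So only $o(m)$ surveys occur while some load lies in $[1-\xi,1+\xi]$.

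At any other time, the survey is not chosen if it is known. To see this, let $j\le L$ be the least index with $w=0$ on $S_j$. Then $\phi_j=0$ and $\phi_0\ge(j-1)p$. Lemma 4(i) would require

$$\ell_0\le\frac{1-(j-1)p}{1-(j-2)p}\,\ell_0+o(1),$$

which is false for large $m$. If there is no such $j$, then $\phi_0\ge Lp$. The lemma would now require $\ell_0\le(1-Lp)\theta+o(1)$, which is false because $x<L$. Hence $n_0\le m+o(m)\le2m$.

Probes with $j\ge J+3$ have $\ell_j>\theta$, so each is used at most $m$ times. Any other probe is used at most $(1+o(1))m|A||S_j|/q$ times, since then $\phi_j=1$. Summing, and using Equation 3,

$$Y_R\le(L+2)m+(1+o(1))\frac{m|A|k(2^{J+3}-2)}{q}\le\frac{8\Lambda}{q},\qquad X_R\le9\Lambda.$$

Next we bound V-MAX from below. Let $\beta=qpn_0/\Lambda$ at the end of its run. By Lemma 5, with $q\le1/3$ and $|A|\ge4$,

$$g_j\le\frac{2^{-j}}{12}+3p\max\{0,J+3-j\}+\beta2^{J-j}+o(1)\qquad(j\le L).$$

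Therefore

$$\sum_{j=J}^Lg_j\le\frac1{12}+18p+2\beta+o(1)\le\frac13+2\beta+o(1).$$

The size of $S_{L+1}$ ensures that $g_{L+1}\le p\beta$. Bounding $w$ by one on the first $J-1$ regions gives

$$\phi_0\le p\Big(J-1+\frac13+3\beta\Big)+o(1).$$

On the other hand, Lemma 4(ii) requires $\phi_0\ge xp-o(1)\ge Jp-o(1)$. So $\beta\ge2/9-o(1)>1/5$, and $Y_V\ge n_0>\Lambda/(5qp)$.

The first $\lceil\Lambda/(5qp)\rceil$ surveys produce at least $\Lambda/(15p)-o(m)$ visits to $S_{L+1}$. They leave its load at most $p/5+o(1)$, so all these visits are exploratory. Thus $X_V\ge\Lambda/(16p)$.

We conclude that $X_V/X_R\ge1/(144p)$ and $Y_V/Y_R\ge1/(40p)$. The ratio of lost rewards is at least a quarter of the latter.

For (b), note that $k\ge1/p$ implies $m|A|\le p\Lambda/2$. Sum Lemma 5 over $j$, using $\sum_{j\le J+2}(J+3-j)2^j\le2^{J+4}$. This gives

$$qY_V\le m|A|/3+48p\Lambda+o(m).$$

With Equation 3, both $qY_V$ and $X_V$ are at most $49p\Lambda$.

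For R-MAX, probe $J+1$ exists and has $\ell_{J+1}<\theta$. By Lemma 4(ii), $\phi_{J+1}>0$ in the end. So some state of $S_{J+1}$ has been visited $m|A|$ times, and $g_{J+1}\ge1-o(1)$. Hence $qY_R$ and $X_R$ are both at least $(2-o(1))\Lambda$. Both ratios are at least $1/(25p)$, and the ratio of lost rewards is at least $1/(100p)$. □

We can now match Theorem 1. Draw $\rho$ uniformly from $[2,3]$. Let $P_V(N,\lambda)$ be the supremum of $\limsup_{m\to\infty}\Pr(X_V>\lambda X_R)$ over MDPs of horizon $H$ with at most $N$ pairs. Define $P_R(N,\lambda)$ by exchanging the algorithms.

**COROLLARY 2.** *Fix $\gamma\in(0,1)$ and $H\ge2$. Then*

$$P_V(N,\lambda)=\Theta\Big(\min\Big\{1,\frac1\lambda\ln\frac{N}{\lambda^2}\Big\}\Big)\qquad\text{for }1\le\lambda\le\frac{\sqrt N}{1600},$$

$$P_R(N,\lambda)=\Theta\Big(\min\Big\{1,\frac1\lambda\ln\frac{N}{\lambda}\Big\}\Big)\qquad\text{for }1\le\lambda\le\frac{N}{12800}.$$

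*Moreover, $P_V=0$ for $\lambda\ge C\sqrt N$, and $P_R=0$ for $\lambda\ge N$.*

PROOF. The upper bounds follow from Theorem 1(b), since $X_V,X_R\ge X^*(\rho)$.

For the lower bounds put $p=1/(200\lambda)$, so that $1/(160p)>\lambda$. For $P_V$, use Toll with $k=1$ and

$$L=\min\Big\{\Big\lfloor\frac{2}{3p}\Big\rfloor,\Big\lfloor\frac13\log_2(Np^2)\Big\rfloor\Big\}\ge2.$$

It has at most $2(L+2)2^L/p^2\le8^L/p^2\le N$ pairs.

For $P_R$, use Toll$^-$ with $k=\lceil1/p\rceil$, and replace $Np^2$ by $Np$ in the choice of $L$. Again $L\ge2$, and there are at most $4(L+1)2^L/p\le8^L/p\le N$ pairs.

By Theorem 3 and dominated convergence, the required probability is at least the length of $I\cap[2,3]$. This length is at least $\min\{1,(L-1)p\}$, which has the claimed order. □

The table in Section 1 is a special case. The interval $I$ always contains $\rho=2$, so the largest allowed values of $\lambda$ give the lower bounds in its first row. Theorem 1(a) and $X_R\le mN\le NX_V$ match them.

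For the second row, take $\lambda$ to be a small constant times $\ln N$. Then $L=\lfloor2/(3p)\rfloor$, so $I$ contains all of $[2,3]$ and the ratio is $\Omega(\log N)$ at every level. Conversely, a ratio above $K\ln N$ has probability $O(1/K)$.

## 5. FUTURE WORK AND CONCLUSIONS

Several questions remain. Our upper bounds count exploratory steps, and it would be useful to have matching ones for lost reward. We have not determined the right dependence on $H$ and $\gamma$. We have also assumed exact planning and a large $m$, whereas the algorithms are often run with approximate planning and thresholds too small to estimate rare transitions.

The results show that the worst-case guarantee of V-MAX cannot be strengthened to dominance over R-MAX, whether mistakes are measured by exploratory steps, suboptimal actions or sample complexity. With bounded horizon and a conservative reward bound, V-MAX explores at most $O(\sqrt N)$ times as much as R-MAX, and this is tight. For most such reward bounds, tempering changes the amount of exploration by at most a logarithmic factor, and that factor can fall on either side.

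## 6. REFERENCES

[1] R. I. Brafman and M. Tennenholtz. R-MAX – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

[2] C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In *Proc. of NeurIPS*, 2021.

[3] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32(3):505–536, 1985.

[4] R. C. Holte. Common misconceptions concerning heuristic search. In *Proc. of SoCS*, 2010.

[5] S. M. Kakade. *On the Sample Complexity of Reinforcement Learning.* PhD thesis, University College London, 2003.

[6] T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. In *Proc. of ALT*, 2012.

[7] K. Rao and S. Whiteson. V-MAX: Tempered optimism for better PAC reinforcement learning. In *Proc. of AAMAS*, pages 375–382, 2012.

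[8] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *Proc. of NeurIPS*, 2019.

[9] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

[10] A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

[11] A. Tirinzoni, A. Al-Marjani, and E. Kaufmann. Optimistic PAC reinforcement learning: the instance-dependent view. arXiv:2207.05852, 2022.

[12] A. Wagenmaker, M. Simchowitz, and K. Jamieson. Beyond no regret: Instance-dependent PAC reinforcement learning. In *Proc. of COLT*, 2022.

[13] N. E. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 11(6):525–541, 1994.
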